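# A Short Proof of Convergence for Responsive Learning Automata

Claude

*Autonomous unpublished manuscript*

## Abstract

A responsive learning automaton reinforces each strategy by the payoff it earns, with step size $\alpha$, and keeps every probability at least $\alpha/2$. We give a short proof of the convergence theorem of Friedman and Shenker (1996). It says that if a set of strategies is eventually worse than all the others, then the probability of that set:

i) falls to order $\alpha$ in polynomial expected time;

ii) needs exponential expected time to return to $\sqrt\alpha$, and is rarely above that level.

Both properties follow from one comparison between the expected upward and downward moves of this probability.

We then turn to games. Two examples show that the extensions of the theorem to synchronous and asynchronous groups are false as stated. We prove a weaker form of both, valid for every finite game once its payoffs are scaled down.

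## 1 Introduction

An agent who sees only her own payoffs, such as a network user choosing a transmission rate, has to find good strategies by trying them. If her environment can change, she must also keep trying strategies that have done badly. Friedman and Shenker (1996), henceforth FS, model such an agent by adding a probability floor to the linear reinforcement scheme of Narendra and Thathachar (1989). They call the result a *responsive learning automaton* (RLA). We take up two questions about it.

Why does an RLA converge? The basic result of FS is their Theorem 1, on which their other convergence statements are built. Its proof, the only one we know, has seven claims. After estimating the drift and the collapse time, it stops an exponential supermartingale at two barriers, solves a ruin problem, counts excursions, and analyzes a three-state renewal process.

Our main contribution is a proof with one claim and none of these last four steps. The expected upward move of the probability of bad play is at most a fixed fraction of its expected downward move. This survives a small reweighting of the two moves, so an exponential function of that probability obeys one linear inequality on the whole state space. We obtain all the conclusions of FS with the same rates. We state explicitly one hypothesis that FS use tacitly, and show that the theorem is false if it is omitted.

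The tools are standard. Using an exponential moment to control both hitting and occupation times is due to Hajek (1982); see Lengler and Steger (2016) for a short account. Our inequality (4) has the form studied by Doerr (2020), and we bound the escape time in the manner of Antipov, Doerr and Yang (2019). The collapse argument is the one that FS take from Goodman et al. (1988), and the exponential function already appears in FS.

What carries over to games? Theorems 4 and 6 of FS assert the same strong convergence to the serially undominated set (synchronous play) and the serially unoverwhelmed set (asynchronous play). We show that both are false in that form, and prove a replacement with an extra hypothesis and a weaker conclusion.

Section 2 defines the automata and contains the entire proof of the convergence theorem. Section 3 treats games, with one proof deferred to the appendix. Section 4 compares our arguments with earlier ones.

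## 2 Learning Automata

There are $m$ strategies. A probability vector $p$ is *valid* if $p_i\ge\alpha/2$ for all $i$. In period $t=0,1,\dots$ the automaton draws a strategy from a valid vector $p^t$ and receives a payoff $r\in[0,1]$. Each strategy $i$ that was not drawn loses probability
$$\ell_i=\min\{\alpha r p_i^t,\; p_i^t-\alpha/2\},$$
and the drawn strategy gains the sum of these losses. This is the rule $RLA_\alpha$ of FS. It preserves validity, and
$$\alpha r\,(p_i^t-\alpha/2)\;\le\;\ell_i\;\le\;\alpha r\,p_i^t. \tag{1}$$

Payoffs may be random and may depend on the past in any way. We write $E_t$ for expectation given the complete history before period $t$, and $u_i^t$ for the expected payoff from playing $i$ in period $t$ given that history.

### 2.1 Convergence to optimality

**Definition 1** *A process $x^t$ depending on $\alpha$ is said to $\alpha$-converge to 0 if there are positive constants $\beta,b_1,b_2,b_3,q$ such that the following hold for all sufficiently small $\alpha$.*

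- *(Occupation) $\limsup_{H\to\infty}\frac1H\sum_{t<H}P[x^t>\sqrt\alpha]<\alpha$.*
- *(Collapse) The first time $\tau_f$ at which $x^t\le\beta\alpha$ satisfies $E[\tau_f]\le b_1/\alpha^q$.*
- *(Escape) If $x^0\le\beta\alpha$, the first time $\tau_r$ at which $x^t\ge\sqrt\alpha$ satisfies $E[\tau_r]\ge b_2e^{b_3/\sqrt\alpha}/\alpha$.*

This is the definition of FS. We write an upper limit because the limit need not exist in a nonstationary environment.

**Theorem 1** *Let $A$ be a nonempty proper set of strategies. Suppose there are constants $\beta>m$, $\rho>0$ and an integer $T\ge0$ such that, for all $t\ge T$ and all histories,*
$$u_i^t\le\Big(1-\frac m\beta\Big)u_j^t\quad\text{and}\quad u_j^t\ge\rho\qquad(i\in A,\ j\notin A). \tag{2}$$
*Then $x^t=\sum_{i\in A}p_i^t$ $\alpha$-converges to 0 from every valid initial vector, with this $\beta$ and with $q=2$.*

FS write $\beta>1$ and make the first inequality strict, which forces $\beta>m$. They do not state the bound $\rho$, but their Claim 3 uses one when it treats an expected payoff as a positive constant. It cannot be omitted. If $m=2$, $A=\{1\}$, and the two payoffs in period $t$ are $0$ and $2^{-t}$, then their hypothesis holds, yet $x^t$ never moves more than $2\alpha$ from its starting point.

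### 2.2 Proof of Theorem 1

Put $\eta=m/\beta$. Choose $\lambda>0$, depending only on $\eta$, so small that
$$c=\rho\big[e^{-\lambda}(1-\eta/2)-e^{\lambda}(1-\eta)\big]>0.$$
Write $x=x^t$ and $\Delta=x^{t+1}-x^t$, with positive and negative parts $\Delta^+,\Delta^-\ge0$. We have $|\Delta|\le\alpha$ by (1), and $x(1-x)\ge\alpha/4$ by validity.

**Claim 1** *In any period in which (2) holds and $x\ge\beta\alpha$,*
$$E_t\big[e^{\lambda}\Delta^+-e^{-\lambda}\Delta^-\big]\;\le\;-c\,\alpha\,x(1-x)\;\le\;-c\,\alpha^2/4. \tag{3}$$

Proof: By (1), playing a strategy in $A$ raises $x$ by at most $\alpha r(1-x)$. Playing one outside $A$ lowers it by at least $\alpha r(x-m\alpha/2)\ge\alpha r(1-\eta/2)x$. These events have probabilities $x$ and $1-x$. So with $b=\min_{j\notin A}u_j^t\ge\rho$,
$$E_t[\Delta^+]\le(1-\eta)\,b\,\alpha x(1-x),\qquad E_t[\Delta^-]\ge(1-\eta/2)\,b\,\alpha x(1-x).$$
Multiply by $e^\lambda$ and $e^{-\lambda}$ respectively, and subtract. $\diamond$

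Let $V^t=e^{\lambda x^t/\alpha}$. By the mean value theorem,
$$V^{t+1}-V^t\le\frac\lambda\alpha\,V^t\big(e^{\lambda}\Delta^+-e^{-\lambda}\Delta^-\big).$$
If $t\ge T$ and $x\ge\beta\alpha$, Claim 1 gives $E_t[V^{t+1}]\le(1-c_1\alpha)V^t$ with $c_1=c\lambda/4$. If $x<\beta\alpha$, then $V$ rises with probability at most $\beta\alpha$, and both $V^t$ and $V^{t+1}$ are at most $e^{\lambda(\beta+1)}$. Hence, with $c_2=(c_1+\beta)e^{\lambda(\beta+1)}$, in every state
$$E_t[V^{t+1}]\le(1-c_1\alpha)V^t+c_2\alpha\qquad(t\ge T). \tag{4}$$

*Occupation.* Iterating (4) gives $\limsup_t E[V^t]\le c_2/c_1$. By Markov's inequality,
$$\limsup_{t\to\infty}P[x^t>\sqrt\alpha]\le(c_2/c_1)\,e^{-\lambda/\sqrt\alpha},$$
which is less than $\alpha$ for small $\alpha$. The time averages obey the same bound.

*Collapse.* The left side of (3) is at least $E_t[\Delta]$. So $x^t+c\alpha^2t/4$ is a supermartingale from time $T$ until $x^t\le\beta\alpha$. Since $0\le x^t\le1$, optional stopping and monotone convergence give
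$$E[\tau_f]\le T+\frac{4}{c\alpha^2}.$$

*Escape.* Let $x^0\le\beta\alpha$, and take $\alpha$ so small that $(\beta+T)\alpha<\sqrt\alpha$. Then $\tau_r>T$ and $V^T\le e^{\lambda(\beta+T)}$. We may assume $E[\tau_r]<\infty$. By (4), $V^t-c_2\alpha t$ is a supermartingale for $t\ge T$, so optional stopping and Fatou's lemma give
$$e^{\lambda/\sqrt\alpha}\le E[V^{\tau_r}]\le e^{\lambda(\beta+T)}+c_2\alpha\,E[\tau_r].$$
Thus $E[\tau_r]\ge e^{\lambda/\sqrt\alpha}/(2c_2\alpha)$ for small $\alpha$. $\Box$

## 3 Repeated Games with RLAs

Theorem 1 requires every strategy outside $A$ to beat every strategy in $A$, in every late period. Dominance supplies only one better strategy, and iterated dominance supplies it only while the opponents avoid their own eliminated strategies. Each of these differences yields a counterexample.

### 3.1 General Model

Player $a$ has a finite strategy set $\Sigma_a$, a payoff function $\Gamma_a$ from $\Sigma=\prod_a\Sigma_a$ to $[0,1]$, and an RLA with parameter $\alpha_a$. The profile played at time $t$ is $s^t$. As in FS, the parameters tend to zero subject to $\alpha_{\max}^\nu<\alpha_{\min}$ for some fixed $\nu$.

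*Synchronous* automata draw independently in every period. An *asynchronous* automaton holds each draw for a period of length $T_a/\alpha_a$. It then updates using an average, with fixed weights, of its payoffs over that period.

Given a set $S_{-a}$ of opposing profiles, $i$ *dominates* $j$ if $\Gamma_a(i,s)>\Gamma_a(j,s)$ for all $s\in S_{-a}$. It *overwhelms* $j$ if $\Gamma_a(i,s)>\Gamma_a(j,s')$ for all $s,s'\in S_{-a}$. Iterated removal of such strategies $j$ leaves the sets $U^\infty(\Sigma)$ and $O^\infty(\Sigma)$ respectively.

Theorem 4 of FS says that each synchronous player's probability outside $U_a^\infty(\Sigma)$ $\alpha$-converges to 0. Their Theorem 6 says the same for asynchronous players and $O_a^\infty(\Sigma)$. The examples below work from every valid initial state, whichever $\alpha\in[\alpha_{\min},\alpha_{\max}]$ is used in Definition 1.

### 3.2 Synchronous Automata

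Let player 2 always receive payoff 1, and give player 1 the following payoffs.

| | $L$ | $R$ |
|---|---|---|
| $X$ | $2/3$ | $2/3$ |
| $Y$ | $1/3$ | $1/3$ |
| $Z$ | $1$ | $0$ |

Strategy $Y$ is dominated, and even overwhelmed, by $X$. Player 2 wanders between $L$ and $R$. While she favors $L$, both $X$ and $Y$ sink towards the floor. If she then moves to $R$ and player 1 happens not to try $X$, strategy $Y$ takes over.

**Theorem 2** *In this game let $\alpha_1=N^{-7}$ and $\alpha_2=N^{-4}$. Under synchronous play, the expected time until $p_Y>1/2$ is at most $e^{O(N^{3/2})}$ as $N\to\infty$.*

These parameters are admissible with $\nu=2$, and the escape condition would require at least $b_2e^{b_3N^2}$. So Theorem 4 of FS fails. Theorem 2 is proved in the appendix.

### 3.3 Asynchronous Automata

Here one experiment by a slow player can last long enough to retrain a fast one. We use the separation of time scales from the Stackelberg example of FS.

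Player 1 earns $1/4$ from $X$ and $0$ from $Y$. Player 2 earns $1/4$ at $(X,L)$ and $(Y,R)$, and $0$ otherwise. Thus $O^\infty(\Sigma)=\{(X,L)\}$.

**Theorem 3** *In this game let $\alpha_1=N^{-4}$, $\alpha_2=N^{-1}$ and $T_1=T_2=1$, with both clocks starting together. For large integers $N$, the expected time until $p_R>1/2$ is at most $4N^8$.*

Proof: In each of her periods, whatever the past, player 1 draws $Y$ with probability at least $N^{-4}/2$. Player 2 then makes $N^3$ updates in an environment satisfying (2) with $A=\{L\}$ and $\beta=3$. Her expected collapse time is $O(N^2)$ updates, so with probability at least $1/2$ she reaches $p_L\le3/N$ within this period. The expected number of periods of player 1 needed is therefore at most $4N^4$, and each has length $N^4$. $\Box$

These parameters are admissible with $\nu=5$, and the escape condition would require at least $b_2e^{b_3\sqrt N}$. So Theorem 6 of FS fails as well.

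### 3.4 A Corrected Theorem

We can still show that play outside these sets is rare. Let $M$ be the largest payoff in the game, and $g$ the smallest positive difference between two payoffs of the same player. (If there is no such difference, nothing is eliminated.)

We assume $2M^2<g$. Multiplying all payoffs by a small constant achieves this without changing $U^\infty(\Sigma)$ or $O^\infty(\Sigma)$. The game of Theorem 3 satisfies the assumption, so it does not restore $\alpha$-convergence.

**Theorem 4** *Assume $2M^2<g$. Let $S=U^\infty(\Sigma)$ for synchronous play and $S=O^\infty(\Sigma)$ for asynchronous play. There are $C,\gamma>0$, depending only on the game and $\nu$, such that for small $\alpha_{\max}$ and every valid initial state,*
$$\limsup_{t\to\infty}P[s^t\notin S]\le C\alpha_{\max}^{\gamma}.$$

Proof: Let $\Sigma=S^0\supseteq\dots\supseteq S^K=S$ be the stages of elimination. Asynchronous opponents can react to a player's current draw, so we strengthen the statement. A *$k$-intervention* prescribes in advance the outcomes of at most $K-k$ specified draws, using only strategies from $S^k$. We show by induction that, for some $\gamma_k>0$,
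$$\limsup_{t\to\infty}\ \sup_I P_I[s^t\notin S^k]=O(\alpha_{\max}^{\gamma_k}), \tag{5}$$
where $I$ ranges over $k$-interventions. The case $k=0$ is trivial, and $k=K$ is the theorem.

Assume (5) and let $I$ be a $(k+1)$-intervention. It is also a $k$-intervention, so it suffices to bound $P_I[s_a^t=j]$ for each $j\in S_a^k\setminus S_a^{k+1}$. By transitivity, some $i\in S_a^{k+1}$ dominates (respectively, overwhelms) $j$ with respect to $S_{-a}^k$. Write $\alpha=\alpha_a$.

Consider a period of player $a$ whose draw is not prescribed, and condition on the history before that draw. Given that she draws $l$, let $u_l$ be her expected payoff, and $\delta_l$ the expected weight of the part of the period in which $s_{-a}\notin S^k_{-a}$. Then
$$u_j-u_i\le-g+\delta_i+\delta_j. \tag{6}$$
In the synchronous case this holds because the opponents' draws are independent of hers. In the asynchronous case it holds because, on $S^k_{-a}$, the worst payoff of $i$ exceeds the best payoff of $j$ by at least $g$.

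Prescribing this draw to be $i$ or $j$ extends $I$ to a $k$-intervention and leaves the law of the earlier history unchanged. So (5) gives $E_I[\delta_i+\delta_j]=O(\alpha_{\max}^{\gamma_k})$ in all late periods, uniformly in $I$.

Let $\bar u=\sum_lp_lu_l$, and let $z_l\in[-1/2,2]$ be the relative change of $p_l$ in this period. The floor does not affect $j$ when $p_j\ge\alpha$. Together with (1), this gives
$$E_t[z_j]\le\alpha\big(u_j-\bar u+1_{\{p_j<\alpha\}}\big),\qquad E_t[z_i]\ge\alpha(u_i-\bar u)-O(\alpha^2),$$
$$E_t[z_l^2]\le p_l(\alpha M/p_l)^2+\alpha^2\le2M^2\alpha+\alpha^2.$$
Put
$$d=(g-2M^2)/3,\qquad \Phi=\log p_j-(1-d)\log p_i,\qquad \xi=\delta_i+\delta_j+1_{\{p_j<\alpha\}}.$$
Using (6) and $z-z^2\le\log(1+z)\le z$ for $z\ge-1/2$, we find for small $\alpha$ that
$$E_t[\Delta\Phi]\le\alpha\big(-g+d(u_i-\bar u)+2M^2+\xi+O(\alpha)\big)\le\alpha(\xi-d).$$
Also $|\Delta\Phi|\le\log9$ and $E_t[(\Delta\Phi)^2]=O(\alpha)$.

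Let $W=e^{\sigma\Phi}$, and let $W'$ be its value after the update. For a sufficiently small constant $\sigma\in(0,1]$, the bound $e^y\le1+y+5y^2$ on $|y|\le\log9$ gives
$$E_t[W']\le(1-\sigma d\alpha/2)\,W+\sigma\alpha\,\xi W. \tag{7}$$
We also take $\nu\sigma\le\gamma_k/2$. We always have $W\le(2/\alpha)^\sigma$, and $W\le(2\alpha^d)^\sigma$ when $p_j<\alpha$. Hence in late periods
$$E_I[\xi W]=O(\alpha_{\max}^{\gamma_{k+1}}),\qquad\gamma_{k+1}=\min\{\gamma_k/2,\ d\sigma\}.$$

Each of the at most $K$ prescribed draws multiplies $W$ by at most 9. Iterating (7) therefore gives $\limsup_t\sup_IE_I[W]=O(\alpha_{\max}^{\gamma_{k+1}})$. Finally, $p_j\le W$ and no prescribed draw of player $a$ equals $j$. This proves (5) for $k+1$. $\Box$

## 4 Discussion

The delicate point in Theorem 1 is that the exponent $\lambda$ must not depend on $\alpha$. Near the ends of its range, $x^t/\alpha$ can jump by order one while its drift is only of order $\alpha$. Theorems that assume a constant negative drift, such as Theorem 6 of Lengler and Steger (2016), therefore do not apply directly. FS obtain their exponent from the sign of a derivative, which leaves its dependence on $\alpha$ unexamined. In Claim 1 the small factor $\alpha x(1-x)$ is common to the upward and downward moves, so it plays no part in the choice of $\lambda$.

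Theorem 4 combines the induction of Milgrom and Roberts (1991) with the log-ratio argument for replicator dynamics, which goes back to Akin (1980). The condition $2M^2<g$ resembles the small-noise conditions of Imhof (2005). We have not settled whether it can be removed. Theorem 2 is close in spirit to the survival examples of Hofbauer and Sandholm (2011), and especially to the oscillating environments of Mertikopoulos and Viossat (2022).

Friedman and Shenker (1997) study these solution concepts for a general class of learners. We have not been able to consult that paper, and claim no priority over it for Theorem 4. Greenwald, Friedman and Shenker (2001) examine responsive and asynchronous learning by simulation. Nisan and Zerah (2026) prove elimination of iteratively dominated strategies, in time average, for another class of learners.

## A Proof of Theorem 2

We first sharpen the collapse time, then describe the motion of player 2, and finally combine the two.

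**Claim 2** *If (3) holds in every period before a stopping time $\tau$, then $E[\tau]=O(\alpha^{-1}\log(1/\alpha))$.*

Proof: Let $f(x)=\log(x+\alpha/\lambda)-\log(1-x+\alpha/\lambda)$. Each of the two positive terms of $f'$ changes by a factor of at most $e^\lambda$ when $x$ moves by at most $\alpha$ within $[0,1]$. Hence $\Delta f\le f'(x)(e^\lambda\Delta^+-e^{-\lambda}\Delta^-)$.

Validity gives $x(1-x)f'(x)\ge\lambda/(\lambda+2)$, so $E_t[\Delta f]\le-c\alpha\lambda/(\lambda+2)$ before $\tau$. The range of $f$ has length $2\log(1+\lambda/\alpha)$, and optional stopping gives the claim. $\diamond$

In particular, Theorem 1 holds with any $q>1$.

Now write $\alpha=N^{-7}$ and $\varepsilon=N^{-4}$. Player 2's probability $y^t$ of playing $L$ is a Markov chain unaffected by player 1. All estimates below are uniform in the initial state.

**Claim 3** *The chain $y^t$ reaches each of $[0.9,1]$ and $[0,0.1]$ in expected time $O(N^8\log N)$. With probability $1-o(1)$, it stays within $0.1$ of its starting point for $N^{7.5}$ periods.*

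Proof: By (1), $|\Delta y|\le\varepsilon$ and $|E_t[\Delta y]|\le\varepsilon^2/2$. Since $N^{7.5}\varepsilon^2\to0$, Kolmogorov's inequality for the martingale part gives the second statement.

For the first, suppose $y<0.9$. Upward moves are then unaffected by the floor. So $E_t[\Delta y]\ge0$, and with probability $y$ the chain rises by at least $\varepsilon/10$.

On $[\varepsilon/2,1]$ the function $\phi(y)=y\log(2y/\varepsilon)$ is increasing and convex, with values in $[0,\log(2/\varepsilon)]$. On $[y,y+\varepsilon]$ its second derivative is at least $1/(3y)$. Thus
$$E_t[\Delta\phi]\ge y\cdot\frac1{6y}\cdot\frac{\varepsilon^2}{100}=\frac{\varepsilon^2}{600}.$$
Optional stopping bounds the expected time to reach $[0.9,1]$ by $600\,\varepsilon^{-2}\log(2/\varepsilon)$. The other interval is symmetric. $\diamond$

Let $H=\lceil N^{8.5}\rceil$.

**Claim 4** *With probability $1-o(1)$, we have $p_X\le18\alpha$ at some time within $H$ periods.*

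Proof: Wait until $y\ge0.9$. By Claim 3, this takes at most $H/2$ periods with probability $1-o(1)$. While $y\ge0.8$, condition (2) holds with $A=\{X,Y\}$, $\beta=18$ and $\rho=1/3$.

By Claims 1 and 2, the expected further time until either $y<0.8$ or $p_X+p_Y\le18\alpha$ is $O(N^7\log N)$. So with probability $1-o(1)$ one of these occurs within $N^{7.5}$ periods. By Claim 3, the first alternative occurs in that time with probability $o(1)$. $\diamond$

**Claim 5** *If initially $p_X\le18\alpha$, then $p_Y>1/2$ at some time within $H$ periods with probability at least $(1-o(1))(1-18\alpha)^H$.*

Proof: Consider an auxiliary process in which player 1 draws only $Y$ or $Z$, with probabilities proportional to $p_Y$ and $p_Z$, and updates as usual. Along its paths $p_X$ never increases. So the true probability of each such path of length $H$ is at least $(1-18\alpha)^H$ times its auxiliary probability.

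Take $A=\{X,Z\}$, $\beta=18$ and $\rho=1/3$, and suppose $y\le0.2$ and $p_X+p_Z\ge18\alpha$. If $X$ paid 0, Claim 1 would give (3) for an ordinary RLA. Draws of $X$ would then leave $p$ unchanged, so omitting them multiplies the negative left side of (3) by $1/(1-p_X)\ge1$. Hence (3) holds for the auxiliary process.

Now repeat the proof of Claim 4, waiting first for $y\le0.1$. With auxiliary probability $1-o(1)$, we reach $p_Y\ge1-18\alpha$ within $H$ periods. $\diamond$

By Claims 4 and 5, from any state $p_Y$ exceeds $1/2$ within $2H$ periods with probability at least $\frac12(1-18\alpha)^H$, for large $N$. Since $\alpha H=O(N^{3/2})$, the expected waiting time is at most
$$4H(1-18\alpha)^{-H}=e^{O(N^{3/2})}.\qquad\Box$$
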